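# A Committee Monotonic Rule with Proportional Justified Representation and Asymptotically Optimal Proportionality Degree

Claude

*Autonomous unpublished manuscript*

**Abstract.** Brill, Freeman, Janson, and Lackner proved that Phragmén's sequential method, which is committee monotonic, satisfies *proportional justified representation* (PJR). Under this method, however, the members of a cohesive group that deserves $\ell$ seats may approve only about $\ell/2$ winners on average. We introduce a variant in which voters hold back part of their money. It is committee monotonic, runs in polynomial time, and satisfies PJR exactly, even in the stronger form PJR+ with the Droop quota. Its proportionality degree is at least $\ell-O(\ell^{53/54})$, where the implied constant is absolute. For large $\ell$ this doubles the guarantee of Phragmén's method, and no rule has a better leading constant.

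## 1 Introduction

In an approval-based committee election, each voter names the candidates she finds acceptable, and a rule selects $k$ candidates. Often $k$ is not known in advance, for instance when seats are filled one at a time or when the outcome is a ranking. The rule must then be *committee monotonic*: adding a seat may not remove a winner.

Proportional representation can be expressed in two ways. Consider a group of voters who agree on many candidates and are numerous enough to deserve $\ell$ seats. *Proportional justified representation* (PJR) [13] requires $\ell$ winners that are each approved by somebody in the group. The *proportionality degree* [15] measures how many winners a member of the group approves on average.

The main theorem of Brill, Freeman, Janson, and Lackner [6] states that Phragmén's sequential method (seq-Phragmén) satisfies PJR, and its proof covers the Droop quota. Thus PJR is compatible with committee monotonicity. But the proportionality degree of seq-Phragmén is only about $\ell/2$ [15], whereas Proportional Approval Voting (PAV), which is not committee monotonic, guarantees $\ell-1$ [2]. To our knowledge, no committee monotonic rule satisfying PJR was known to have a leading constant above $1/2$. We show that the constant can be raised to $1$.

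### 1.1 Results and Outline of the Paper

Sections 2 and 3 cover related work and notation. In Section 4 we define a committee monotonic rule, *buffered Phragmén*, and in Section 5 we show that it runs in polynomial time. Section 6 contains the representation guarantees. If the voters in a group $S$ all approve some unelected candidate and $|S|>\ell\frac{n}{k+1}$, then

- at least $\ell$ winners are approved by members of $S$ (Theorem 3), and
- the members of $S$ approve at least $\ell-O(\ell^{53/54})$ winners on average (Theorem 9).

The first statement retains the guarantee of [6]. The second improves on seq-Phragmén only for large $\ell$, since our constants are large. Section 7 treats party-list profiles.

## 2 Related Work

Aziz et al. [1] introduced justified representation (JR) and extended justified representation (EJR). PJR lies between them [13]. Brill and Peters [8] studied the strengthening PJR+, in which a group needs only one common unelected candidate. Other committee monotonic rules satisfying PJR include the maximin support method [14] and Solid Coalition Refinement [3]. Whether EJR is compatible with committee monotonicity is open [4, 11], although it is compatible when candidates can be elected repeatedly [7].

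Average satisfaction in rankings was first studied by Skowron et al. [16]. The work closest to ours is that of Skowron [15]. He proved that seq-Phragmén has proportionality degree at least $(\ell-1)/2$, and that this is tight up to an additive $1/2$. He also obtained better bounds for sequential PAV at moderate committee sizes, but that rule fails JR [1].

Peters and Skowron [12] showed that seq-Phragmén is priceable. Lin and Wang, as reported in [5], showed that it approximates the core within a factor of 2. The harmonic entropy rule of Becker, Greger, and Peters [5] is core stable and guarantees average satisfaction $\ell-1$, but it optimizes separately for each $k$.

Several of our ingredients have precedents. We use the money formulation of seq-Phragmén [12, 15], and Theorem 3 adapts the counting arguments of [6, 12]. Quadratic potentials in the voters' balances appear in [15], and unspent reserves are central in [5]. Shifting the cost of earlier winners among their supporters is the idea behind the maximin support method and its variant in [9]. What we add is a way to decide who may keep a reserve without endangering PJR, and an analysis of the voters who may not.

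## 3 Preliminaries

There is a set $N$ of $n$ voters and a set $C$ of $m$ candidates. Voter $i$ approves $A_i\subseteq C$. The set $N_c=\{i:c\in A_i\}$ of supporters of $c$ is assumed to be nonempty. For $W\subseteq C$ and $S\subseteq N$, let
$$W(S)=W\cap\bigcup_{i\in S}A_i .$$
For a vector $x$ indexed by voters, $x(S)=\sum_{i\in S}x_i$. We write $z_+=\max\{z,0\}$.

A rule maps a profile and a number $k\le m$ to a committee $W_k$ of size $k$. It is *committee monotonic* if $W_k\subseteq W_{k+1}$ for every profile and every $k<m$.

## 4 Phragmén's Method with Buffers

### 4.1 Sequential Method

In seq-Phragmén, voters earn money at rate 1 and every candidate costs 1. A candidate is elected once her supporters can afford her, and they then spend everything they have. Balances therefore oscillate, which can be damped by letting voters offer only part of their money.

**Example 1.** Let a group $S$ approve exactly the candidates of one party, whom nobody else approves. Suppose that each member bids the fraction $1/\beta$ of her balance. The party gains its first seat at time $\beta/|S|$ and then one seat every $1/|S|$ time units. Between two seats, its total bid rises from $1-1/\beta$ to $1$. The average bid is thus $1/2$ for $\beta=1$ and close to $1$ for large $\beta$. On the other hand, the party runs $\beta-1$ seats late, which can violate PJR.

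We will permit such a delay only where outsiders have paid enough towards a group's winners to make up for it. A second way of electing candidates helps groups to obtain such payments.

### 4.2 Buffered Method

Every winner $d$ is either *direct* or *assisted*. It has fixed payments $p_{i,d}\ge0$ with $p_d(N)=1$, where $p_d(S)=\sum_{i\in S}p_{i,d}$. At time $\tau$, with current winner set $W$, we use the following quantities:

- $y_i=\tau-\sum_{d\in W}p_{i,d}$ is the *balance* of voter $i$;
- $h_i$ is the total amount she has paid for assisted winners;
- $a_i$ is the number of assisted winners she approves.

The *outside funding* of a group $S$ is
$$G(S)=\sum_{d\in W(S)}p_d(N\setminus S).$$
Let $\mathcal B=\{1,2,4,16,256,\dots\}$, where each element after 2 is the square of its predecessor. If voter $i$ approves an unelected candidate, put
$$\kappa_i=\min\{G(S): i\in S\subseteq N_c,\ c\notin W\},\qquad 
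\beta_i=\max\{\beta\in\mathcal B:\beta=1\text{ or }\beta^2\le\kappa_i\}.$$
Otherwise $\beta_i$ keeps its last value, initially 1. The *bid* of voter $i$ is $b_i=y_i/\beta_i$. She is *eligible* if $h_i\le\tau/(4\beta_i)$.

An unelected candidate $c$ can be elected in two ways.

**Direct election.** This is possible if $b(N_c)\ge1$. Each supporter of $c$ pays her bid.

**Assisted election.** Consider variables $x_{i,d,j}\ge0$, where $i\in N_c$, $j$ is an eligible voter, and $d$ is a direct winner approved by both $i$ and $j$. The election is possible if these variables can be chosen so that
$$\sum_{i,d,j}x_{i,d,j}=1,\qquad 
\sum_jx_{i,d,j}\le\frac{p_{i,d}}{2(a_i+1)(a_i+2)}\quad\forall i,d,\qquad
\sum_{i,d}x_{i,d,j}\le\frac9{10}\,b_j\quad\forall j. \tag{1}$$
Voter $j$ then pays $p_{j,c}=\sum_{i,d}x_{i,d,j}$. She need not approve $c$. In effect, she takes over part of what $i$ paid for $d$, and $i$ spends the refund on $c$.

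**Buffered Phragmén.** Start at time 0 with $W=\emptyset$. Whenever an election is possible, stop the clock, carry out one election, and update all quantities. Ties, including the choice of payments, are broken in a fixed way. The committee $W_k$ consists of the first $k$ winners.

Between elections, bids grow linearly and voters only gain eligibility. All conditions are weak inequalities, so there is always a first time at which the next election is possible. The process does not depend on $k$, and hence the rule is committee monotonic.

**Lemma 1.** *The following hold throughout the process.*

1. *The quantities $G(S)$ and $\beta_i$ never decrease, balances are nonnegative, and $b(N_c)\le1$ for every unelected $c$.*
2. *If $i\in S\subseteq N_c$ and $c$ is unelected, then $\beta_i\le\max\{1,\sqrt{G(S)}\}$. In particular, $\beta_i\le1+\sqrt{|A_i\cap W|}$.*
3. *The members of any group $S$ have paid at most $G(S)/2$ for winners outside $W(S)$.*

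*Proof.* Payments are never changed, so $G(S)$ cannot decrease. The family of sets in the definition of $\kappa_i$ only shrinks, so $\beta_i$ cannot decrease either. Hence no bid rises at an election. Since the clock stops when $b(N_c)$ reaches 1, we have $b(N_c)\le1$, and a direct election collects exactly 1. Nobody pays more than her bid, so balances stay nonnegative.

Part 2 follows from $\kappa_i\le G(S)$ and $G(\{i\})\le|A_i\cap W|$.

For part 3, a payment by $j\in S$ for a winner outside $W(S)$ consists of terms $x_{i,d,j}$ with $i\notin S$ and $d\in W(S)$. The counter $a_i$ increases whenever the pair $(i,d)$ is used. Over all elections, the terms belonging to this pair therefore sum to at most
$$p_{i,d}\sum_{a\ge0}\frac1{2(a+1)(a+2)}=\frac{p_{i,d}}2 .$$
Summing over $i\notin S$ and $d\in W(S)$ gives at most $G(S)/2$. ∎

## 5 Computational Aspects

System (1) describes a flow problem with three kinds of arcs:

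- from a source to each direct winner $d$, with capacity $\sum_{i\in N_c}p_{i,d}/(2(a_i+1)(a_i+2))$;
- from $d$ to each eligible supporter of $d$, with infinite capacity;
- from each eligible voter $j$ to a sink, with capacity $\frac9{10}b_j$.

An assisted election of $c$ is possible exactly when this network has a flow of value 1.

**Theorem 2.** *An outcome of buffered Phragmén can be computed in polynomial time.*

*Proof.* We first show that $G$ is submodular. The term of a winner $d$ is $1-p_d(S)$ if $S$ meets $N_d$, and 0 otherwise. If $S$ meets $N_d$, adding a voter $j$ changes this term by $-p_{j,d}$. If not, the change is 0 for $j\notin N_d$, and $1-p_d(S\cup\{j\})\ge0$ for $j\in N_d$. The change is thus nonincreasing in $S$. Submodular functions can be minimized in polynomial time [10], so $\kappa_i$ can be computed.

The time of the next direct election is found by solving linear equations. The eligibility times $4\beta_jh_j$ divide the future into at most $n+1$ intervals. On each of them, the first time at which (1) is feasible is found by linear programming.

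It remains to bound the size of the numbers. Suppose that the current time and all payments are multiples of $1/D$, and let $M=20(m+1)!$. The next election time is the current time, an eligibility time, or a time at which some $b(N_c)$ or some cut capacity reaches 1. Since $\beta_i\le m$ and $a_i<m$, this time is a multiple of $1/(AD)$ for some positive integer $A\le nM$. All bids and finite capacities are then multiples of $1/(AMD)$. By flow integrality, the new payments can be chosen as such multiples too. Thus $D$ grows by a factor of at most $nM^2$ in each of the $m$ rounds, and each round lasts at most $m$ time units. ∎

## 6 Buffered Phragmén and Representation

### 6.1 Representation Axioms

**Definition 1.** A committee $W$ of size $k$ provides *PJR* if $|W(S)|\ge\ell$ for every positive integer $\ell$ and every group $S$ with $|S|\ge\ell n/k$ and $|\bigcap_{i\in S}A_i|\ge\ell$. It provides *Droop-PJR+* if $|W(S)|\ge\ell$ whenever $|S|>\ell n/(k+1)$ and $S\subseteq N_c$ for some $c\notin W$.

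Droop-PJR+ implies PJR, also with the Droop quota, because a group with $\ell$ common candidates and $|W(S)|<\ell$ has an unelected common candidate.

**Definition 2.** A rule has *proportionality degree at least $f$* if, for every profile, every $k$, and every group $S$ with $|S|\ge\ell n/k$,
$$\frac1{|S|}\sum_{i\in S}|A_i\cap W_k|\ \ge\ \min\Big\{f(\ell),\ \Big|\bigcap_{i\in S}A_i\Big|\Big\}.$$

These requirements are trivial for $k=m$. For the rest of this section, fix $k<m$ and stop the process just before election number $k+1$. Let $t$ be the time of that election. Since the voters can pay for $k+1$ candidates by then,
$$t\ge\frac{k+1}n. \tag{2}$$

### 6.2 Proportional Justified Representation

**Theorem 3.** *Buffered Phragmén satisfies Droop-PJR+.*

*Proof.* Let $c\notin W_k$ and $S\subseteq N_c$. By parts 1 and 2 of Lemma 1,
$$y(S)\le\max\{1,\sqrt{G(S)}\}\le1+G(S)/2 .$$
The members of $S$ have paid $|W_k(S)|-G(S)$ for the winners in $W_k(S)$, and at most $G(S)/2$ for the other winners. Their total income therefore satisfies $|S|\,t\le|W_k(S)|+1$. If $|S|>\ell n/(k+1)$, then $|S|\,t>\ell$ by (2). Hence $|W_k(S)|\ge\ell$. ∎

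### 6.3 Bids and Satisfaction

We next show that a voter whose bids stay low approves many winners.

Several elections may happen at the same time, so we call each state of the process a *moment*. A value "at time $s$" refers to the last moment with time $s$. A *window* is an interval $(s,s']\subseteq(0,t]$. For a voter $i$ and a window, $v_i$ denotes the number of direct winners in $A_i$ that are elected in the window.

**Lemma 4.** *Let $\rho>0$. Let $e_i$ be the sum of the assisted payments of voter $i$ in the window $(s,s']$, omitting the last one. Then*
$$\int_s^{s'}(2\rho-b_i)\,d\tau\ \le\ \rho^2\left(\frac{v_i}{1-1/(2\beta_i(s))}+2\beta_i(s')+2\right)+2\rho e_i .$$

*Proof.* Consider the potential
$$\Psi=\int_0^{y_i}(2\rho-x/\beta_i)_+\,dx\ \in\ [0,\,2\beta_i\rho^2].$$
Between elections it grows at rate $(2\rho-b_i)_+$. An increase of $\beta_i$ does not lower it.

Paying a whole bid $b$ lowers $\Psi$ by $\beta_i\int_{(1-1/\beta_i)b}^{b}(2\rho-z)_+\,dz$. For $b\le2\rho$, this equals
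$$2\rho b-\Big(1-\frac1{2\beta_i}\Big)b^2\ \le\ \frac{\rho^2}{1-1/(2\beta_i)} .$$
For $b>2\rho$, the decrease is at most its value for $b=2\rho$.

An assisted payment $x$ lowers $\Psi$ by at most $2\rho x$. As $x\le b_i$, it also lowers $\Psi$ by at most $2\rho^2$, and we use this bound for the last assisted payment. The lemma follows because the total growth of $\Psi$ is at most its final value plus all its decreases. ∎

For $\beta_i=1$, Lemma 4 loses a factor of 2. The loss disappears if bids are measured just before they are paid.

A sequence of *checkpoints* for voter $i$ in $(s,s']$ consists of successive moments with times $s<\tau_1\le\dots\le\tau_r=s'$. It must include the moment just before each direct election, in the window, of a candidate in $A_i$. Her bids at those moments are *used*, and her bids at the other checkpoints are *unused*. We put $\tau_0=s$ and $\Delta_q=\tau_q-\tau_{q-1}$, and write $b_i^q$ for her bid at checkpoint $q$.

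**Lemma 5.** *Let $\rho>0$. Let $e_i'$ be the sum of the unused bids of voter $i$ and of all her assisted payments in the window. Then*
$$\sum_{q=1}^r\Delta_q(2\rho-b_i^q)\ \le\ \rho^2\big(v_i+2\beta_i(s')\big)+2\rho e_i' .$$

*Proof.* We omit the index $i$. Let $\gamma_q$ be the value of $\beta$ at checkpoint $q$, and put $w_q=(\gamma_q-1)b^q$, $w_0=0$, and $\gamma_0=1$. The balance at checkpoint $q$ is $b^q+w_q$. The only possible direct payment since the previous checkpoint is $b^{q-1}$. If $\eta_q$ denotes the assisted payments in that stretch, then
$$\Delta_q\le b^q+(w_q-w_{q-1})+\eta_q .$$
We multiply by $(2\rho-b^q)_+$ and bound the three resulting terms. The first is at most $\min\{\rho^2,2\rho b^q\}$, and the third is at most $2\rho\eta_q$.

For the second, let $\chi_\gamma(w)=\int_0^w(2\rho-x/(\gamma-1))_+\,dx$ for $\gamma>1$, and let $\chi_1=0$. This function is concave in $w$ and nondecreasing in $\gamma$. If $\gamma_q>1$, its derivative at $w_q$ is $(2\rho-b^q)_+$. If $\gamma_q=1$, then $w_q=w_{q-1}=0$. In both cases,
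$$(w_q-w_{q-1})(2\rho-b^q)_+\le\chi_{\gamma_q}(w_q)-\chi_{\gamma_{q-1}}(w_{q-1}).$$
These differences sum to at most $2\beta(s')\rho^2$. ∎

### 6.4 Isolated Groups

Fix $Q\in\mathcal B$, larger than a suitable absolute constant. All constants implied by $O(\cdot)$ are absolute, and $o(1)$ refers to $Q\to\infty$, uniformly over all instances.

A nonempty group $S$ is *isolated at time $T$* if, at time $T$, its members approve a common unelected candidate and $G(S)<Q^4$. A voter who approves an unelected candidate either has $\beta_i\ge Q^2$ or belongs to an isolated group. We first show that an isolated group behaves much like a single party.

**Lemma 6.** *Let $S$ be isolated at time $T$. Up to time $T$, the following hold.*

1. *We have $\beta_j\le Q$ for all $j\in S$, $b(S)\le1$, and $y(S)\le Q$.*
2. *The set $W(S)$ contains at most $10Q^4$ assisted winners, and $h(S)\le10Q^4$.*
3. *In every window $(s,s']$, the members of $S$ have a common sequence of at most $|S|(s'-s)+2Q^4$ checkpoints with $\Delta_q\le2Q/|S|$ for all $q$. Their unused bids sum to at most $2Q^4$.*
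4. *All but $O(Q^6)$ direct winners $d\in W(S)$ satisfy $|S\cap N_d|\ge0.99|S|$.*

*Proof.* Part 1 follows from Lemma 1, since $Q^2$ is the successor of $Q$ in $\mathcal B$. For $d\in W(S)$, put $g_d=1-p_d(S)$. These numbers sum to less than $Q^4$.

*Part 2.* An assisted winner $d\in W(S)$ has $p_d(S)\le9/10$. Thus $g_d\ge1/10$ and $p_d(S)\le9g_d$. The first inequality bounds the number of such winners. The second, together with part 3 of Lemma 1, bounds $h(S)$.

*Part 3.* Take the moments just before the direct elections of members of $W(S)$ in the window, and the last moment of the window. The group spends at most $Q+|S|(s'-s)$ in the window, so there are at most $Q+|S|(s'-s)+Q^4$ such elections.

Suppose that a gap has length $\Delta>2Q/|S|$. Since $y(S)\le Q$, the group makes assisted payments of more than $|S|\Delta/2$ during this gap. We can cut the gap into short enough pieces with fewer than $|S|\Delta/(2Q)$ new checkpoints. By part 2, at most $10Q^3$ checkpoints are added in total.

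Just before the direct election of $d\in W(S)$, we have $b(S\cap N_d)=1-g_d$, and so
$$b(S\setminus N_d)\le g_d. \tag{3}$$
At every other checkpoint, the unused bids sum to at most 1. Both claimed bounds follow because $10Q^3+Q+1\le Q^4$.

*Part 4.* Let $d'$ and $d$ be consecutive direct winners in $W(S)$. Let $\Delta$ be the time between their elections, and let $\eta$ be the assisted payments of $S$ in between. Suppose that
$$g_{d'}\le\frac12,\qquad g_d\le\frac1{800Q^2},\qquad \eta\le\frac1{800Q}.$$
This excludes only $O(Q^6)$ winners $d$.

Just after $d'$ is elected, $b(S)\le1-(1-g_{d'})/Q$. Just before $d$ is elected, $b(S)\ge1-g_d$. Each bid grows at rate at most 1, so $|S|\Delta\ge1/(4Q)$.

Just before $d$ is elected, the balances in $S\setminus N_d$ sum to at least $|S\setminus N_d|\Delta-\eta$. By (3), they sum to at most $Qg_d$. Hence
$$\frac{|S\setminus N_d|}{|S|}\le4Q(Qg_d+\eta)\le\frac1{100}.\qquad∎$$

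One isolated group never bids more than 1. Two essentially disjoint ones often bid enough for an assisted election.

**Lemma 7.** *For $g=1,2$, let $S_g$ be isolated at time $T$ with $|S_g|T\ge Q^7$, and let $Z_g\subseteq S_g$ with $|Z_g|\ge0.99|S_g|$. Suppose that $Z_1\cap Z_2=\emptyset$. Then the eligible voters in $Z_1\cup Z_2$ bid more than $10/9$ in total on a set of times in $(T/2,T]$ of measure at least $T/80$.*

*Proof.* Divide $(T/2,T]$ into $Q$ windows of length $L=T/(2Q)$. Note that $|S_g|L\ge Q^6/2$. For $j\in S_1\cup S_2$, the value $\beta_j$ changes at most $\log_2Q$ times up to time $T$. So in at least half of the windows, it changes for at most a fraction $4\log_2Q/Q$ of each $S_g$. Fix such a window $I$.

Remove from $Z_g$ the voters whose $\beta_j$ changes in $I$, and those with $h_j>T/Q^2$ at time $T$. By Lemma 6, there are at most $10Q^6/T\le10|S_g|/Q$ of the latter. The remaining set $Z_g'$ has size at least $(0.99-o(1))|S_g|$. Its members are eligible throughout $I$, because $T/Q^2\le T/(8Q)$.

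For $j\in Z_g'$, apply Lemma 4 with $\rho=(1-1/(2\beta_j))/|S_g|$. We have $v_j\le|S_g|L+2Q^4$ and $e_j\le2L/Q$, so
$$\frac1L\int_Ib_j\,d\tau\ \ge\ \frac{1-1/(2\beta_j)-o(1)}{|S_g|}. \tag{4}$$

Cut $I$ at the checkpoint times of both $S_1$ and $S_2$. This gives at most $(1+o(1))(|S_1|+|S_2|)L$ pieces. By the Cauchy–Schwarz inequality, their lengths $\Delta$ satisfy
$$\frac1L\sum\Delta^2\ge\frac{1-o(1)}{|S_1|+|S_2|}.$$
Let $I'$ be the union of the second halves of the pieces. Voter $j$ makes no direct payment inside a piece. For $\tau$ in the first half of a piece, $b_j(\tau+\Delta/2)-b_j(\tau)$ is therefore at least $\Delta/(2\beta_j)$ minus her assisted payments in that piece. Integrating, and using $\Delta\le2Q/|S_g|$, we get
$$\frac2L\int_{I'}b_j\,d\tau\ \ge\ \frac1L\int_Ib_j\,d\tau+\frac{1-o(1)}{4\beta_j(|S_1|+|S_2|)}-\frac{Q\,h_j(T)}{|S_g|L}. \tag{5}$$

The last term of (5) sums to $O(1/Q)$ over $Z_g'$. The sum of the main terms of (4) and (5) is smallest for $\beta_j=1$, where it equals
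$$\frac1{2|S_g|}+\frac1{4(|S_1|+|S_2|)}.$$
Hence the average of $b(Z_1'\cup Z_2')$ over $I'$ is at least $0.99\cdot\frac54-o(1)\ge\frac65$. This total bid never exceeds 2, so it exceeds $10/9$ on at least one tenth of $I'$. Summing over at least $Q/2$ windows gives measure at least $\frac Q2\cdot\frac L{20}=\frac T{80}$. ∎

The next lemma is the purpose of assisted elections. Among the supporters of an unelected candidate, almost all who are isolated lie in a single isolated group.

**Lemma 8.** *Let $c$ be unelected at time $T>0$. Let $Y$ be the set of supporters of $c$ who belong to some group that is isolated at time $T$. Then there is a set $S$, either empty or isolated at time $T$, with $|Y\setminus S|\,T=O(Q^8)$.*

*Proof.* For each $i\in Y$, fix an isolated group $S_i\ni i$. Consider the pairs $(i,d)$ in which $i\in Y$ and $d\in A_i$ is a direct winner elected by time $T/2$. Call such a pair, and its payment $p_{i,d}$, *regular* if
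$$|S_i|T\ge Q^7\quad\text{and}\quad|S_i\cap N_d|\ge0.99|S_i|.$$
Each voter is in at most $E=O(Q^7)$ irregular pairs. This follows from part 3 of Lemma 6 if $|S_i|T<Q^7$, and from part 4 otherwise.

*Step 1: there is a set $S$ such that the regular payments of $Y\setminus S$ sum to $O(Q^8)$.* Let $P$ be the sum of all regular payments. If $P=0$, take $S=\emptyset$. So assume $P>0$.

By Lemma 6, $a_i\le10Q^4$ for $i\in Y$. The denominators $2(a_i+1)(a_i+2)$ in (1) are thus bounded by some $\Gamma=O(Q^8)$.

Let $\tau\in(T/2,T)$ be a time without an election. Then the network for $c$ from Section 5 has a cut of capacity less than 1. Take the first such cut in a fixed order, and let $D_\tau$ be the set of direct winners on its source side. Then

- the regular payments for winners outside $D_\tau$ sum to less than $\Gamma$, and
- the eligible supporters of the winners in $D_\tau$ bid less than $10/9$ in total.

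Draw two regular pairs $(i,d)$ and $(i',d')$ independently, with probabilities proportional to their payments. For each $\tau$, the probability that $\{d,d'\}\not\subseteq D_\tau$ is at most $2\Gamma/P$.

If $d'\notin W(S_i)$, then $S_i\cap N_d$ and $S_{i'}\cap N_{d'}$ are disjoint. Lemma 7 then shows that $\{d,d'\}\not\subseteq D_\tau$ on a set of times of measure at least $T/80$. Integrating over $\tau$ gives
$$\Pr[d'\notin W(S_i)]\cdot\frac T{80}\le\frac T2\cdot\frac{2\Gamma}P .$$
So for some $S=S_i$, the regular payments for winners outside $W(S)$ sum to at most $80\Gamma$. Moreover, voters outside $S$ pay $G(S)<Q^4$ for the winners in $W(S)$. This completes Step 1.

*Step 2: the size of $Y\setminus S$.* The income $T/2$ of a voter $i\in Y\setminus S$ up to time $T/2$ consists of three parts:

- her regular payments;
- her assisted payments other than the last, which sum to at most $T/8$ by eligibility;
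- at most $E+2$ further amounts $z_1,z_2,\dots$, namely her irregular payments, her last assisted payment, and her balance at time $T/2$.

The quantity $y_i^2$ grows at rate $2y_i$, and a payment $z$ lowers it by at least $z^2$. Hence $\sum_qz_q^2\le2\int_0^{T/2}y_i\,d\tau$. Using $z\le\delta+z^2/(4\delta)$ with $\delta=T/(8(E+2))$, we obtain
$$\sum_qz_q\le\frac T8+\frac{4(E+2)}T\int_0^{T/2}y_i\,d\tau .$$
Finally, $y(Y)\le Q\,b(N_c)\le Q$ up to time $T$. Summing over $Y\setminus S$ yields
$$|Y\setminus S|\,\frac T4\le O(Q^8)+2(E+2)Q=O(Q^8).\qquad∎$$

### 6.5 Proportionality Degree

We can now prove the main theorem.

**Theorem 9.** *There is an absolute constant $K$ with the following property. Let $W_k$ be selected by buffered Phragmén, let $c\notin W_k$, and let $X\subseteq N_c$ satisfy $|X|\ge\ell\frac n{k+1}$ for some $\ell>0$. Then*
$$\frac1{|X|}\sum_{i\in X}|A_i\cap W_k|\ \ge\ \ell-K\ell^{53/54}.$$

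*Proof.* Write $u_i=|A_i\cap W_k|$, let $\bar u$ be the average of the $u_i$ over $X$, and put $\lambda=|X|t$. By (2), $\lambda\ge\ell$, so it suffices to show $\bar u\ge\lambda(1-K\lambda^{-1/54})$. We may assume that $\bar u\le\lambda$. By enlarging $K$, we may also assume that $\lambda$ is large.

Let $Q$ be the largest element of $\mathcal B$ with $Q^9\le\lambda$. Then $Q>\lambda^{1/18}$. Put
$$R=\lceil Q^{1/3}\rceil,\qquad \rho=1/|X|,\qquad L=t/R,$$
and divide $(0,t]$ into $R$ windows of length $L$.

Consider one window $I=(s,s']$. Apply Lemma 8 with $T=s'$ to obtain $Y$ and $S$, and partition $X$ as follows:

- $X_1$ contains the voters with $\beta_i(s)\ge Q^2$;
- $X_2=X\cap S$ if $|S|\ge|X|/R$, and $X_2=\emptyset$ otherwise;
- $X_0$ contains the remaining voters.

If $X_2=\emptyset$, let $B_i=\int_Ib_i\,d\tau$ for $i\in X$. Otherwise let $B_i=\sum_q\Delta_qb_i^q$, evaluated at the checkpoints of $S$ from Lemma 6. In both cases $\sum_{i\in X}B_i\le L$, because $b(X)\le1$ at every moment. Therefore
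$$L\le\sum_{i\in X}(2\rho L-B_i). \tag{6}$$
We bound the contribution of each part, using $\beta_i\le1+\sqrt{u_i}$ from Lemma 1.

*Voters in $X_1$.* The bid of such a voter is at most $s/Q^2$ at time $s$ and then grows at rate at most $1/Q^2$. Its downward jumps in $I$ thus sum to at most $t/Q^2$. If $X_2\ne\emptyset$, consecutive checkpoints are at most $2Q/|S|\le2QR\rho$ apart. In both cases it follows that
$$\int_Ib_i\,d\tau\le B_i+2R\rho t/Q .$$
By eligibility, $e_i\le t/(4Q^2)$ in Lemma 4. That lemma now gives
$$2\rho L-B_i\le\rho^2\big((1+Q^{-2})v_i+2\sqrt{u_i}+4\big)+3R\rho t/Q .$$

*Voters in $X_2$.* By Lemma 6, their unused bids and assisted payments sum to at most $12Q^4$. Lemma 5 gives
$$\sum_{i\in X_2}(2\rho L-B_i)\le\rho^2\sum_{i\in X_2}\big(v_i+2\sqrt{u_i}+2\big)+24\rho Q^4 .$$

*Voters in $X_0$.* Each contributes at most $2\rho L$ to (6), and each is of one of three kinds:

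- Her $\beta_i$ first reaches or exceeds $Q^2$ during $I$. This happens in at most one window per voter.
- She lies in $S$, and $|S|<|X|/R$.
- She lies in $Y\setminus S$. As $s'\ge t/R$, Lemma 8 gives $|Y\setminus S|=O(RQ^8|X|/\lambda)=O(|X|/R)$.

The sizes of the sets $X_0$ in the $R$ windows therefore sum to $O(|X|)$.

Now sum (6) over all windows and multiply by $|X|$. The numbers $v_i$ of voter $i$ sum to at most $u_i$, and the average of $\sqrt{u_i}$ is at most $\sqrt{\bar u}$. We obtain
$$\lambda\le(1+Q^{-2})\bar u+R\big(2\sqrt{\bar u}+4\big)+\frac{3R^2\lambda}Q+24RQ^4+O\Big(\frac\lambda R\Big).$$
Since $\bar u\le\lambda$, $R^3=O(Q)$, and $Q^9\le\lambda$, the right-hand side is $\bar u+O(\lambda/R)$. The theorem follows from $R\ge\lambda^{1/54}$. ∎

If all common candidates of a group are elected, Definition 2 holds for that group. Otherwise Theorem 9 applies. Together with Theorems 2 and 3, this gives the following.

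**Corollary 10.** *Buffered Phragmén is committee monotonic, is computable in polynomial time, satisfies Droop-PJR+, and has proportionality degree at least $\ell-O(\ell^{53/54})$.*

**Remark 1.** The leading constant is optimal among all rules. Take $k=2\ell$ and two disjoint parties of equal size, each with $2\ell$ candidates. One of them receives at most $\ell$ seats.

## 7 Relationship to Apportionment Methods

In a party-list profile, the candidates are partitioned into parties and each voter approves exactly one party. Voters who approve a common winner then support the same party. While that party has an unelected candidate, they bid at most 1 in total, so no assisted election occurs. The supporters of a party consequently have no outside funding, and every $\beta_i$ stays equal to 1. On such profiles, buffered Phragmén coincides with seq-Phragmén and hence induces the D'Hondt method [6].

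## 8 Conclusion

Exact PJR and committee monotonicity can be combined with an asymptotically optimal proportionality degree, by a rule that runs in polynomial time. The factor of 2 lost by seq-Phragmén is therefore not forced by these two axioms.

We have not optimized the exponent or the constant in Theorem 9. For small $\ell$, our bound is weaker than the bound $(\ell-1)/2$ for seq-Phragmén. We also do not claim that buffered Phragmén inherits the priceability or the core approximation of that method. Theorem 9 gives some member of every group covered by EJR at least $\ell-o(\ell)$ approved winners, but it does not settle whether exact EJR is compatible with committee monotonicity.
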